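# Least-Squares Functional Principal Components of Sparsely Sampled Images Can Tear Along Their Nodal Curves

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The first functional principal component of $n$ images can be estimated by fitting a spline surface and one free score per image by least squares. We ask whether the large-sample limit of this estimator is smooth when the covariance is smooth and each image is observed at a fixed number $m$ of uniformly random points. It need not even be continuous. Suppose that the images share a nonrandom background of positive area, the foreground is connected, and every leading eigenfunction changes sign. Then, for every $m$ above an explicit bound, the rescaled estimator has nonzero subsequential limits, and all of them are discontinuous. We also find the exact order of differentiability for nearly rank-one covariances whose leading eigenfunction has a regular nodal curve along which the variance is not constant. The limits are then discontinuous for $m=2,3$, and for $m\ge4$ they have $m-3$ continuous derivatives but not $m-2$. All results concern global minimization over increasingly fine spline spaces of dimension $o(n)$.

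**KEYWORDS:** Functional data analysis; Incidental parameters; Nodal curves; Regularity; Sparse design

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a random function by the leading eigenfunctions of its covariance. For images, a functional principal component (FPC) is usually read as a contrast between the regions where it is positive and negative. The nodal curve separating these regions is therefore central to its interpretation.

Sparse designs are well understood for methods based on a covariance or a likelihood. James et al. (2000) introduced a reduced-rank mixed model, and Paul and Peng (2009) proved consistency of restricted maximum likelihood. Yao et al. (2005) and Hall et al. (2006) studied covariance smoothing. Yan and Yao (2026) obtained minimax rates from sparse to dense designs.

Another line of work treats the scores as free parameters. Huang et al. (2008) used penalized rank-one approximation, and Nie et al. (2022) developed a least-squares method for sparse curves. Shi et al. (2022) extended it to images through tensor product B-splines, and proposed it for sparsely sampled surfaces as well as complete ones.

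Free scores are known to cause difficulties. Neyman and Scott (1948) showed that incidental parameters can shift the limit of an estimator; see Fernández-Val and Weidner (2018) for a review. For matrices with missing entries, Ilin and Raiko (2010) described overfitting, and Gillis and Glineur (2011) noted that the least-squares infimum may be unattained. Terray (2025) studied discontinuities of the profiled criterion as a function of its parameters. In the sparse simulations of Mbaka et al. (2026), the least-squares method had the largest error for the first FPC among the methods compared.

These works leave open what kind of function the estimator converges to. It is natural to expect a smooth, if displaced, version of the eigenfunction. We show that the fitting procedure can create singularities that are absent from the data. To our knowledge, the regularity of this limit has not been studied before.

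There are three main findings. First, if $m=2$, or if the images have a nonrandom background of positive area, a limit cannot change sign continuously in the foreground. This idealizes the dark backgrounds of the brain scans and digits analyzed by Shi et al. (2022). Second, for $m=3$, continuous sign changes are confined to a single contour of the variance function. Third, in nearly rank-one models with a regular nodal curve of nonconstant variance, each observation beyond the third buys exactly one derivative. The last two effects arise from comparing the variance at different nodal points. An image offers a whole curve of such points, whereas a function on an interval may have only one.

Section 2 defines the estimator and its limits. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

Let $X$ be a random surface on $\mathcal T=[0,1]^2$ with mean $\mu$ and covariance $K\not\equiv0$. For a fixed $m\ge2$, we observe
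$$y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$
Let $\lambda_1$ be the largest eigenvalue of $K$, with unit eigenfunction $\psi_1$. Write $\kappa(t)=K(t,t)$ and $\kappa_{\max}=\max\kappa$. The *background* is $\mathcal B=\{\kappa=0\}$, and the *foreground* is $\mathcal U=\{t\in(0,1)^2:\kappa(t)>0\}$. The area of a set $A$ is $|A|$.

### 2.1. Estimating the First Functional Principal Component

The estimator $\widehat\psi_n$ of Shi et al. (2022) minimizes
$$\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\{y_{ij}-\widehat\mu(T_{ij})-\alpha_i\psi(T_{ij})\}^2 \tag{1}$$
over scores $\alpha_i$ and tensor product splines $\psi$ of unit $L^2$ norm. We assume the following throughout.

**(A1)** The $X_i$ are iid copies of $X$, the $T_{ij}$ are iid uniform on $\mathcal T$, and the $\epsilon_{ij}$ are iid with mean zero and variance $\sigma^2<\infty$. The three families are independent, and $K$ is infinitely differentiable.

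**(A2)** Almost surely, $n^{-1}\sum_{i,j}(\widehat\mu-\mu)^2(T_{ij})\to0$.

**(A3)** The splines are continuous and of fixed degree, their mesh tends to zero, and their space has dimension $p_n=o(n)$. The estimator attains the infimum of (1) up to $o(1)$.

### 2.2. Limit Surfaces

Regard $\phi(t)=X(t)-\mu(t)$ as a vector in the Hilbert space of square-integrable random variables, so that $K(s,t)=\langle\phi(s),\phi(t)\rangle$. For any finite list of location–value pairs $(t_j,v_j)$, define
$$q\{(t_j,v_j)_j\}=\frac{\|\sum_jv_j\phi(t_j)\|^2}{\sum_jv_j^2},$$
with $q=0$ if all the values vanish. Eliminating the scores from (1) leads to the scale-invariant criterion
$$Q(\psi)=E\,q\{(T_j,\psi(T_j))_{j\le m}\},\qquad Q^*=\sup_{\psi\text{ measurable}}Q(\psi),$$
where the $T_j$ are iid uniform. A sequence $\psi_n$ is *maximizing* if $Q(\psi_n)\to Q^*$. A *limit surface* is a limit in measure of a maximizing sequence that is not almost everywhere zero.

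## 3. Theoretical Properties

The first theorem connects these definitions with the estimator.

**Theorem 1.**

(a) Almost surely, $\widehat\psi_n$ is a maximizing sequence.

(b) Every maximizing sequence that is bounded in measure has a subsequence converging in measure. The limit vanishes almost everywhere on $\mathcal B$.

(c) If $(m-2)\lambda_1>\kappa_{\max}$, every maximizing sequence has a subsequence that, after rescaling, converges to a limit surface.

In the next two theorems, "almost every line" refers to lines parallel to an arbitrary fixed direction. The conclusions hold for every version of $\psi$.

**Theorem 2.** Let $\psi$ be a limit surface. Suppose that $m=2$ or $|\{\psi=0\}|>0$; the latter holds whenever $|\mathcal B|>0$. Then almost every line has the following property: on each of its segments in $\mathcal U$ along which $\psi$ is continuous, $\psi$ is either identically zero or never zero.

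Informally, suppose that we flatten $\psi$ on a strip of width $\rho$ beside a continuous nodal curve. Images with one observation in the strip lose $o(\rho^2)$ in total. Images with two observations in the strip and all others in the background gain a multiple of $\rho^2$, because a free score can magnify arbitrarily small values of $\psi$.

Let $\lambda_+=\sup\{\langle g,Kg\rangle:g\ge0,\ \|g\|=1\}$. Since $K$ is compact, $\lambda_+<\lambda_1$ exactly when every leading eigenfunction changes sign.

**Corollary 1.** Suppose that $|\mathcal B|>0$, that $\mathcal U$ is connected, and that
$$(m-2)(\lambda_1-\lambda_+)>\kappa_{\max}.$$
Then limit surfaces exist, and none has a version that is continuous on $\mathcal U$ or belongs to the Sobolev space $W^{1,1}(\mathcal U)$. Moreover, $\int|\nabla\widehat\psi_n|^2\to\infty$ almost surely.

**Theorem 3.** Let $m=3$, and let $\psi$ be a limit surface with $|\{\psi=0\}|=0$. There is a number $\kappa^*$, independent of the direction, with the following property. On almost every line, each segment along which $\psi$ is continuous and takes both signs contains a zero $z$ of $\psi$ with $\kappa(z)=\kappa^*$.

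To determine the exact order of differentiability, consider the following models.

**(A4)** $K(s,t)=\psi_1(s)\psi_1(t)+\tau R(s,t)$, where $\psi_1$ is smooth with unit norm and $R$ is a smooth covariance with $R\psi_1=0$. The zero set of $\psi_1$ is regular: $\nabla\psi_1\ne0$ on it, it avoids the corners of $\mathcal T$, and it meets the edges only transversally. The function $R(t,t)$ is not constant on this set.

**Theorem 4.** Fix $m\ge2$, and $\psi_1,R$ as in (A4). For all sufficiently small $\tau>0$, every maximizing sequence has a subsequence that, after rescaling, converges to a limit surface. Every limit surface has a multiple $\psi$ with $\|\psi-\psi_1\|_\infty=o(\sqrt\tau)$, uniformly as $\tau\to0$, and the following hold.

(a) If $m\in\{2,3\}$, then $\psi$ has no version that is continuous or in $W^{1,1}$. Also, $\int|\nabla\widehat\psi_n|^2\to\infty$ almost surely.

(b) If $m\ge4$, then $\psi$ has a version in $C^{m-3}$. This version is infinitely differentiable off its nodal curve, but is not in $C^{m-2}$.

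## 4. Examples

### 4.1. Randomly Tilted Planes

Write $t=(t_1,t_2)$ and $\psi_l(t)=\sqrt{12}\,(t_l-1/2)$. Let $X=\xi_1\psi_1+\sqrt\tau\,\xi_2\psi_2$, with independent standard normal scores. Every image is a plane and lies in every spline space of (A3). Assumption (A4) holds with $R(s,t)=\psi_2(s)\psi_2(t)$. For small $\tau$, the limit surfaces are therefore discontinuous when $m\le3$, and have exactly one continuous derivative when $m=4$.

### 4.2. A Jittered Object on a Dark Background

Let $w$ be smooth, radial about the center of $\mathcal T$, positive on an open disc in $\mathcal T$, and zero elsewhere. Take unit functions $\psi_l\propto w(t)(t_l-1/2)$, $l=1,2$, as the eigenfunctions, with eigenvalues $\lambda_1>\lambda_2>0$. This is the linearized effect of randomly shifting a round object.

The foreground is a punctured disc. Every unit combination of $\psi_1$ and $\psi_2$ is odd about the center, so $\lambda_+\le\lambda_1/2$. Also $\kappa_{\max}=\lambda_1\|\psi_1\|_\infty^2$. Corollary 1 thus applies for every $m>2+2\|\psi_1\|_\infty^2$, whatever the eigenvalue ratio.

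## 5. Conclusions and Discussion

Under sparse random sampling, least-squares FPCA can turn a smooth contrast into a discontinuous one. In the settings of Corollary 1 and Theorem 4, it is inconsistent for $\psi_1$ and for every other smooth target. We have not examined the supplementary assumptions behind the consistency theorem of Shi et al. (2022), but that conclusion cannot hold in these settings. Their simulations use a common complete grid and are unaffected.

Our results concern the first component, without a penalty, as $n\to\infty$ with $m$ fixed. We have not proved uniqueness of the limit or estimated the height of a tear. With a background, the gain behind Theorem 2 carries the factor $|\{\psi=0\}|^{m-2}$, so we expect tears to be very small when $m$ is large. Their size, and the behavior of later components, remain open.

## Appendix: Proofs

Put $k=m-1$. Positive constants $C$ and $c_0$ may change from line to line. By (A1), $\phi$ is Lipschitz. The function $q$ is bounded, lower semicontinuous, uniformly Lipschitz in the locations, and smooth wherever some value is nonzero. We also use
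$$q\ge c_0\quad\text{if all values have the same strict sign and all }K(t_i,t_j)\ge c_0. \tag{2}$$

Following Young (1969), we extend the criterion to laws $\pi$ on $\mathcal T\times\mathbb R$ with uniform first marginal by $Q(\pi)=\int q\,d\pi^{\otimes m}$. Laws of the form $(T,\psi(T))$ are weakly dense among these, so lower semicontinuity gives $Q(\pi)\le Q^*$. The second variations below are in the spirit of those used for interaction energies by Balagué et al. (2013).

### A.1. Pointwise Optimality

Given $\psi$, set
$$S=\sum_{j\le k}\psi(T_j)\phi(T_j),\qquad D=\sum_{j\le k}\psi(T_j)^2,\qquad F(t,v)=E\frac{\|S+v\phi(t)\|^2}{D+v^2},$$
with $0/0=0$. Let $F^{(r)}$ be the same expectation restricted to $\{D>r^2\}$. A subscript $n$ refers to $\psi_n$. Define
$$G(t,v)=2\langle b(v),\phi(t)\rangle+c(v)\kappa(t)-d(v), \tag{3}$$
where, with all expectations restricted to $\{D>0\}$,
$$b(v)=E\frac{vS}{D+v^2},\qquad c(v)=E\frac{v^2}{D+v^2},\qquad d(v)=E\frac{v^2\|S\|^2}{D(D+v^2)}.$$
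Since $\|S\|^2\le CD$, these functions are continuous and vanish at zero. The first is odd and the others are even. For $v\ne0$, we have $G(t,v)=F(t,v)-F(t,0+)$. Let
$$N=\{t:G(t,v)\le0\text{ for all }v\}.$$

**Lemma 1.** For a maximizing sequence,
$$\int\Big\{\sup_vF_n(t,v)-F_n(t,\psi_n(t))\Big\}\,dt\to0. \tag{4}$$
If also $\psi_n\to\psi$ in measure, then for each $r\ge0$ and almost every $t$,
$$G(t,\psi(t))=\max_vG(t,v)\quad\text{if }\psi(t)\ne0, \tag{5}$$
$$F^{(r)}(t,\psi(t))\ge\sup_vF^{(r)}(t,v)-C\,P(D\le r^2). \tag{6}$$

*Proof.* Mix the laws of $(T,\psi_n(T))$ and $(T,g(T))$ with weights $1-s$ and $s$. This gives
$$Q^*\ge Q(\psi_n)+ms\int\{F_n(t,g(t))-F_n(t,\psi_n(t))\}\,dt-Cs^2.$$
Optimize over measurable $g$, let $n\to\infty$, and then let $s\to0$. This proves (4).

Pass to a subsequence along which $\psi_n$ and the integrand in (4) converge almost everywhere. Then (5) follows because $F_n\to F$ uniformly for $v$ bounded away from zero. For (6), restrict the expectation defining $F_n$ to the event $\{D>r^2\}$ determined by $\psi$. This changes it by at most $CP(D\le r^2)$, and the restricted expectation converges uniformly to the continuous function $F^{(r)}$. ∎

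### A.2. Proof of Theorem 1

**Part (a).** Minimizing (1) amounts to maximizing the sample mean of $h_\psi=|\Pi_\psi y|^2$. Here $y$ is the centered observation vector and $\Pi_\psi$ projects onto the span of $(\psi(T_j))_{j\le m}$. By (A2) and Cauchy–Schwarz, centering at $\mu$ instead of $\widehat\mu$ changes this mean by $o(1)$, uniformly in $\psi$. With that centering,
$$Eh_\psi=Q(\psi)+\sigma^2P\{\psi(T_j)\ne0\text{ for some }j\}\le Q^*+\sigma^2 .$$
Approximate a nowhere-zero near-maximizer of $Q$ in measure by splines. By lower semicontinuity, the supremum of $Eh_\psi$ over the spline space tends to $Q^*+\sigma^2$. It remains to prove a uniform strong law.

For $x\ge0$, the inequality $h_\psi>x$ is a quadratic inequality in the $p_n$ spline coefficients. Any $L\ge p$ quadratics in $p$ variables have at most $(CL/p)^p$ sign patterns (Warren 1968). The subgraphs therefore have VC dimension $O(p_n)$.

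Consequently, the expected maximal deviation of the sample mean of $h_\psi1\{|y|^2\le M\}$ is at most $CM\sqrt{p_n/n}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The bounded differences inequality and Borel–Cantelli give almost sure convergence. The remainder is dominated by $|y|^21\{|y|^2>M\}$. Apply the ordinary strong law to it and let $M\to\infty$.

**Part (b).** Replacing zeros by sufficiently small constants, we may assume that $\psi_n$ never vanishes. For $t\in\mathcal B$,
$$F_n(t,0)-F_n(t,v)=E\Big[\frac{\|S_n\|^2}{D_n}\,\frac{v^2}{D_n+v^2}\Big].$$
Fix a small disc in $\mathcal U$. On at least a quarter of it, $\psi_n$ has one sign and is bounded by a constant independent of $n$. By (2), the display is at least $c_0\min(1,v^2)$. Thus (4) gives $\psi_n\to0$ in measure on $\mathcal B$.

Along a subsequence, the laws of $(T,\psi_n(T),\operatorname{sign}\psi_n(T))$ converge weakly. Use Skorokhod's representation, and replace the location coordinate by its limit. This gives variables $T,V_n,V,\Sigma$ such that $T$ is uniform, $V_n\to V$ and $\operatorname{sign}V_n\to\Sigma$ almost surely, and the laws of $(T,V_n)$ are maximizing. It suffices to show that $V$ is a function of $T$ on $\{T\in\mathcal U\}$, since weak convergence of graph laws to a graph law implies convergence in measure.

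Suppose otherwise. Let $(V',\Sigma')$ be a conditionally independent copy of $(V,\Sigma)$ given $T$. The support of $(T,V,V',\Sigma')$ contains a point $(z,v_1,v_2,\varsigma)$ with $z\in\mathcal U$, $v_1\ne v_2$ and $v_1\ne0$. For small $\delta$, define the disjoint events
$$E_1=\{|T-z|<\delta,\ |V-v_1|<\delta\},\qquad E_2=\{|T-z|<\delta,\ |V-v_2|<\delta,\ \Sigma=\varsigma\}.$$
Then $w(T)=\min_iP(E_i\mid T)$ has positive mean. Put
$$h=w(T)\Big\{\frac{1_{E_1}}{P(E_1\mid T)}-\frac{1_{E_2}}{P(E_2\mid T)}\Big\},$$
with $h=0$ where $w=0$.

For $|s|\le1$, the variable $T$ is still uniform under $(1+sh)\,dP$. The criterion value of $(T,V_n)$ under this measure is a polynomial $f_n(s)$ of degree at most $m$. It satisfies $0\le f_n\le Q^*$ on $[-1,1]$ and $f_n(0)\to Q^*$. Hence $\limsup_n f_n''(0)\le0$, which says that $\limsup_nE\Delta\le0$ for
$$\Delta=q(\xi,x_1,x_1')+q(\xi,x_2,x_2')-2q(\xi,x_1,x_2).$$
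Here $\xi$ consists of $m-2$ copies of $(T,V_n)$, the pairs $x_1,x_1'$ are drawn with density proportional to $h^+$, and $x_2,x_2'$ with density proportional to $h^-$. All draws are independent.

Let $\delta\to0$, with $n\to\infty$ fast enough that $\limsup E\Delta\le0$ and $x_i,x_i'\to(z,v_i)$ in probability. We may also arrange that $x_2,x_2'$ have sign $\varsigma$ with probability tending to one. Let $S_0,D_0$ be the sums formed from the limit of $\xi$, and put $S_i=S_0+2v_i\phi(z)$ and $D_i=D_0+2v_i^2$. On $\{D_2>0\}$,
$$\Delta\to\frac{\|S_1\|^2}{D_1}+\frac{\|S_2\|^2}{D_2}-\frac{\|S_1+S_2\|^2}{D_1+D_2}=\frac{D_1D_2}{D_1+D_2}\Big\|\frac{S_1}{D_1}-\frac{S_2}{D_2}\Big\|^2. \tag{7}$$
On $\{D_2=0\}$, the first and third terms of $\Delta$ cancel in the limit and the second is nonnegative. So the negative part of $\Delta$ vanishes in the limit.

Now consider the event, of positive probability, that all limiting points of $\xi$ have sign coordinate $\varsigma$ and lie in a small fixed neighborhood of $(z,v_2)$. If $v_2\ne0$, then (7) is bounded away from zero on this event, because
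$$\frac{(m-2)v_2+2v_1}{(m-2)v_2^2+2v_1^2}\ne\frac1{v_2}.$$
If $v_2=0$, the first and third terms of $\Delta$ nearly cancel, while the second is at least $\kappa(z)/2$ by (2). In both cases $\liminf E\Delta>0$, a contradiction.

**Part (c).** Write $Q_j$ for the criterion with $j$ points. Put $g_s=\psi e^{-s\psi^2}$ and $L(s)=\int e^{-s\psi^2}$. The identity $1/x=\int_0^\infty e^{-sx}ds$, used for similar ratios by Fuchs et al. (2001), gives
$$Q_j(\psi)=jE\frac{\psi(T_1)^2\kappa(T_1)}{\sum_{i\le j}\psi(T_i)^2}+j(j-1)\int_0^\infty\langle g_s,Kg_s\rangle L(s)^{j-2}\,ds. \tag{8}$$
Comparing terms shows that $Q_{m-1}\ge(m-2)Q_m/m$. Also $Q^*\ge Q(\psi_1)\ge m\lambda_1$, since $K-\lambda_1\psi_1\otimes\psi_1$ is positive semidefinite. Thus
$$F_n(t,0)=Q_{m-1}(\psi_n)\ge(m-2)\lambda_1-o(1).$$

Since $Q(\psi)\le C|\{\psi\ne0\}|$, for small $\delta$ and large $n$ we can rescale so that
$$|\{|\psi_n|>1\}|\le\delta\le|\{|\psi_n|\ge1\}|.$$
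For $|v|\ge M\ge1$, we then have $F_n(t,v)\le\kappa_{\max}+C/M+C\delta$. Choose $\delta$ small and $M$ large. Then (4) forces $|\{|\psi_n|\ge M\}|\to0$. Part (b) supplies a convergent subsequence, and the normalization makes its limit nonzero. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Cover $\mathcal U$ by countably many open discs $O$, each with a number $\kappa_0>0$ such that $|K-\kappa_0|\le\kappa_0/16$ on $O\times O$. Fix one, and define
$$A=A(u,\rho)=\{t\in O:0<\psi(t)<u,\ \operatorname{dist}(t,N)<\rho\},\qquad a=|A|.$$
Let $\omega(u)=\sup_{|v|\le u}\{\|b(v)\|+c(v)\}$, which tends to zero with $u$. We claim that
$$a\le C\omega(u)\rho\quad\text{for all small }u\text{ and all }\rho>0. \tag{9}$$

Assume $a>0$. Let $\psi^\eta$ equal $\eta>0$ on $A$ and $\psi$ elsewhere. Make the same replacement in a maximizing sequence converging to $\psi$. Only samples that meet $A$ are affected, and $q$ is continuous at their limits. Hence $Q(\psi^\eta)\le Q(\psi)$.

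Let $\chi$ and $\chi'$ be the laws of $(T,\psi(T))$ and $(T,\eta)$ given $T\in A$. Expanding the product measure gives
$$0\ge ma\int F\,d(\chi'-\chi)+\binom m2a^2\iint W\,d(\chi'-\chi)^{\otimes2}-Ca^3. \tag{10}$$
Here $W(x,x')=Eq(\xi,x,x')$, and $\xi$ consists of $m-2$ copies of $(T,\psi(T))$.

As $\eta\to0$, the first integral tends to $-a^{-1}\int_AG(t,\psi(t))\,dt$. For $t\in A$, choose $z\in N$ with $|t-z|<\rho$. By (3),
$$G(t,\psi(t))\le G(t,\psi(t))-G(z,\psi(t))\le C\omega(u)\rho.$$
So the limit of the first integral is at least $-C\omega(u)\rho$.

For the second integral, let $\theta$ be the probability that all values in $\xi$ vanish, with $\theta=1$ if $m=2$. By hypothesis, $\theta>0$. Write $W=\theta q(x,x')+W_1$. By dominated convergence, $W_1$ differs from a constant by $o(1)$ as $u\to0$, uniformly over values in $(0,u)$. Constants integrate to zero against $(\chi'-\chi)^{\otimes2}$.

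For locations in $O$ and positive values $v,v'$,
$$\Big|q(x,x')-\kappa_0-\kappa_0\frac{2vv'}{v^2+v'^2}\Big|\le\frac{\kappa_0}8 .$$
The ratio $2vv'/(v^2+v'^2)$ equals one under $\chi'\otimes\chi'$, is nonnegative under $\chi\otimes\chi$, and tends to zero under $\chi\otimes\chi'$ as $\eta\to0$. The signed measure has total variation at most four. The second integral therefore has lower limit at least $\theta\kappa_0/2-o(1)$. Since $a\le|\{0<\psi<u\}|\to0$, inequality (10) proves (9).

Index the parallel lines by $y$. Let $\ell_u(y)$ be the lower limit, as $j\to\infty$, of $j$ times the length of the section of $A(u,1/j)$. By Fatou's lemma, $\int\ell_u\le C\omega(u)$.

Discard the null set of lines along which (5) does not hold almost everywhere. Suppose that a remaining line contains $z\in O$ such that $\psi>0$ on an interval ending at $z$, and $\psi\to0$ at $z$ along that interval. By (5) and continuity of $G$, we have $z\in N$. Thus $\ell_u(y)\ge1$ for every $u$. Such lines have outer measure at most $C\omega(u)$ for every small $u$, so they form a null set.

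The same argument applies to $-\psi$ and to every disc. A continuous function on a segment that has a zero, but is not identically zero, has such a point $z$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Existence follows from Theorem 1(c). Continuous functions and $W^{1,1}$ functions have versions that are continuous along almost all horizontal and vertical segments. For such a limit surface, Theorem 2 makes $\operatorname{sign}\psi$ almost everywhere constant on each axis-parallel rectangle in $\mathcal U$, and hence on $\mathcal U$.

Since $\psi=0$ on $\mathcal B$ and $\psi\not\equiv0$, we may assume $\psi>0$ on $\mathcal U$. Samples contained in $\mathcal B$ contribute zero to the criterion, and $q$ converges on almost all other samples. Therefore $Q(\psi)=Q^*\ge m\lambda_1$.

In (8), however, $g_s\ge0$ and $\|g_s\|^2\le-L'(s)$. Hence
$$Q(\psi)\le\kappa_{\max}+m(m-1)\lambda_+\int_0^\infty(-L')L^{m-2}\,ds\le\kappa_{\max}+m\lambda_+<m\lambda_1,$$
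a contradiction.

Finally, if $\int|\nabla\widehat\psi_n|^2$ were bounded along a subsequence, Rellich's theorem and Theorem 1(a) would produce a limit surface of unit norm in $W^{1,2}$. ∎

### A.4. Proof of Theorem 3

Let $\kappa^*=\inf_{v>0}d(v)/c(v)$. Adding the inequalities $G(z,\pm v)\le0$ shows that $\kappa\le\kappa^*$ on $N$.

Along almost every line, $\psi\ne0$ and (5) hold almost everywhere. On a segment of continuity, the equality in (5) then holds at every point. If $\psi$ takes both signs there, connectedness gives a point $z$ in the closures of both its positive and negative sets. This point is a zero and lies in $N$. It remains to exclude $\kappa(z)<\kappa^*$ for a set of lines of positive outer measure.

If that occurs, there are $\delta,v_0>0$ and a set of lines of positive outer measure, each containing a segment on which $\kappa\le\kappa^*-\delta$ and on which $\psi$ is continuous and attains $\pm v_0$. For $0<v<v_0$, such a segment has points $t_\pm$ with $\psi(t_\pm)=\pm v$ and $|\psi|\le v$ between them. By (3) and (5),
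$$0\le G(t_+,v)+G(t_-,-v)\le C\|b(v)\|\,|t_+-t_-|-2\delta c(v).$$
Writing $p(v)=|\{|\psi|\le v\}|$ and integrating over the lines gives
$$c(v)\le Cp(v)\|b(v)\|,\qquad 0<v<v_0. \tag{11}$$

Put $Y=\max\{|\psi(T_1)|,|\psi(T_2)|\}$ and $w(v)=p(v)/v$. Since $P(Y\le u)=p(u)^2$,
$$I(v):=E\max(Y,v)^{-2}=2\int_v^\infty\frac{w(u)^2}{u}\,du,\qquad J(v):=E\max(Y,v)^{-1}=\int_v^\infty w(u)^2\,du.$$
As $k=2$, we have $c(v)\ge v^2I(v)/3$ and $\|b(v)\|\le CvJ(v)$. Also $I\ge w^2$. Thus (11) gives
$$w^2\le I\le CwJ\quad\text{on }(0,v_0).$$

It follows that $(1/J)'=w^2/J^2\le C$ almost everywhere. If $J(0+)=\infty$, integration yields $vJ(v)\ge1/C$. This is impossible, because $vJ(v)=E\min(1,v/Y)\to0$.

So $J$ is bounded, and $I\le Cw$. Then $(1/I)'=2w^2/(vI^2)\ge c_0/v$. Integration gives $1/I(v_0)\ge c_0\log(v_0/v)$ for every small $v$, a contradiction. ∎

### A.5. Proof of Theorem 4

Constants, and $o(\cdot)$ terms as $\tau\to0$, are uniform over maximizing sequences. A superscript $R$ means that $K$ is replaced by $R$.

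**Step 1: Localization.** We have $Q=m-\mathcal E+\tau Q^R$, where
$$\mathcal E(\psi)=E\min_\alpha\sum_{j\le m}\{\psi_1(T_j)-\alpha\psi(T_j)\}^2.$$
Comparison with $\psi_1$ gives
$$\limsup_n\mathcal E(\psi_n)\le\tau\limsup_n\{Q^R(\psi_n)-Q^R(\psi_1)\}\le C\tau. \tag{12}$$
A residual sum of squares is bounded below by the one for two coordinates. For $(v,v')\neq0$, the latter is
$$\min_\alpha\{(y-\alpha v)^2+(y'-\alpha v')^2\}=\frac{(yv'-y'v)^2}{v^2+v'^2}. \tag{13}$$

Choose $t'$ with $|\psi_1(t')|\ge1/2$ such that the expected residual given $T_1=t'$ is at most $C\mathcal E(\psi_n)$. For small $\tau$ and large $n$, we have $\psi_n(t')\ne0$, since otherwise that residual would be at least $1/4$. Rescale so that $\psi_n(t')=\psi_1(t')$. Then (13) gives
$$\int\min\{1,(\psi_n-\psi_1)^2\}\le C\mathcal E(\psi_n). \tag{14}$$
Because $\psi_1\ne0$ almost everywhere, $Q^R$ is continuous in measure at $\psi_1$. Substituting (14) back into (12) shows that both sides of (14) have upper limit $o(\tau)$.

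Next write
$$F_n(t,v)=k+\psi_1(t)^2-e_n(t,v)+\tau F_n^R(t,v),$$
where $e_n$ is the expected residual when the last location–value pair is $(t,v)$. For large $n$, taking $\alpha\in\{0,1\}$ gives $e_n(t,\psi_1(t))=o(\tau)$.

By (14), there is a set of area at least $c_0$ on which $|\psi_1|\ge1/2$ and $|\psi_n-\psi_1|=o(\sqrt\tau)$. Using (13) when $T_1$ falls in this set gives
$$e_n(t,v)\ge c_0\min\{1,(v-\psi_1(t))^2\}-o(\tau).$$
Hence, by (4), outside a set whose area tends to zero as $n\to\infty$,
$$c_0\min\{1,(\psi_n-\psi_1)^2(t)\}\le\tau|F_n^R(t,\psi_n(t))-F_n^R(t,\psi_1(t))|+o(\tau).$$

This first gives $|\psi_n(t)-\psi_1(t)|\le C\sqrt\tau$. The difference of the $F_n^R$ terms is then at most $CE\min\{1,\sqrt\tau/|\psi_n(T_1)|\}$, whose upper limit is $o(1)$. Therefore
$$|\{|\psi_n-\psi_1|>\delta_\tau\}|\to0\quad\text{for some }0<\delta_\tau=o(\sqrt\tau).$$

Theorem 1(b) now gives existence. If the original sequence converges to a limit surface, the rescaling constants are bounded and have a nonzero limit point. So a multiple $\psi$ of that surface satisfies $\|\psi-\psi_1\|_\infty\le\delta_\tau$.

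**Step 2: Part (a).** By (A4), there are two small closed interior rectangles, centered on the nodal curve of $\psi_1$, on which $R(t,t)$ has disjoint ranges. Choose them so that $\psi_1$ has opposite strict signs on two opposite sides of each. For small $\tau$, $\psi$ takes both signs on almost every perpendicular segment joining these sides. If $\psi$ is continuous on such a segment, each of its zeros $z$ satisfies
$$\kappa(z)/\tau=R(z,z)+\psi_1(z)^2/\tau=R(z,z)+o(1). \tag{15}$$

The rectangle with the higher range lies in $\mathcal U$. If Theorem 2 applies, $\psi$ is discontinuous on almost all of its segments. Otherwise Theorem 3 applies. Since $\kappa^*/\tau$ cannot be close to both ranges, (15) forces discontinuity on almost all segments of one rectangle. This excludes continuous and $W^{1,1}$ versions. Divergence of the gradient norm follows as in Corollary 1.

**Step 3: Smoothness for $k\ge3$.** Fix a $C^1$ neighborhood $\mathcal G$ of $\psi_1$ whose members $g$ have regular zero sets and satisfy $|\{|g|\le u\}|\le C_1u$ for all $u>0$. Let $H(r)$ be the statement
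$$|\{|\psi|\le u\}|\le2C_1u\quad\text{for all }u\ge r.$$
Step 1 gives $H(\delta_\tau)$. We show that $H(r)$ implies $H(r/2)$ for $0<r\le\delta_\tau$.

Homogeneity gives, for derivatives in the last pair $(t,v)$,
$$|\partial_t^\beta\partial_v^jq|\le C_{\beta,j}(D+v^2)^{-j/2}. \tag{16}$$
Under $H(r)$, we have $P(D\le u^2)\le Cu^k$ for $u\ge r$. A dyadic sum then gives
$$E(D^{-1};\,r^2<D\le u^2)\le Cu^{k-2}. \tag{17}$$

Put $\bar D=\sum_{j\le k}\psi_1(T_j)^2$ and $M=\|\psi_1\|_\infty+1$, and define
$$\bar F(t,v)=k+\psi_1(t)^2-\{v-\psi_1(t)\}^2E\frac{\bar D}{\bar D+v^2}.$$
As $\tau\to0$, $F^{(r)}\to\bar F$ in $C^2(\mathcal T\times[-M,M])$, uniformly over such $\psi$ and $r$. Indeed, for fixed small $u$ the integrands converge uniformly in $C^2$ on $\{\bar D>u^2\}$. By (16) and (17), the complement contributes $O(u^{k-2})$ to each function.

The function $\bar F(t,\cdot)$ has a unique, nondegenerate maximum at $\psi_1(t)$. For small $\tau$, independently of $r$, it follows that $F^{(r)}(t,\cdot)$ has a unique maximizer $g_r(t)$ on $[-M,M]$. Moreover $g_r\in\mathcal G$, and on this interval
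$$F^{(r)}(t,g_r(t))-F^{(r)}(t,v)\ge c_0\{v-g_r(t)\}^2.$$
By (6), $|\psi-g_r|\le Cr^{k/2}\le r/2$ almost everywhere, since $k\ge3$. Thus $|\{|\psi|\le u\}|\le C_1(u+r/2)$, which proves $H(r/2)$.

By induction, $H(0)$ holds, and the same argument with $r=0$ identifies $\psi$ with $g_0\in\mathcal G$. Now $ED^{-j/2}<\infty$ for $j\le k-1$. By (16), all derivatives $\partial_t^\beta\partial_v^jF$ with $j\le k-1$ are continuous, and $F$ is smooth for $v\ne0$. We also have
$$\partial_vF(t,\psi(t))=0,\qquad \partial_v^2F(t,\psi(t))<0.$$
The implicit function theorem gives $\psi\in C^{k-2}=C^{m-3}$, and smoothness off $Z=\{\psi=0\}$.

**Step 4: The next derivative fails.** Let $\nu$ be arc length on $Z$ weighted by $1/|\nabla\psi|$, and let $\bar\kappa$ be the $\nu$-average of $\kappa$. We claim that, for $z\in Z$,
$$\lim_{v\downarrow0}\{\partial_v^kF(z,v)-\partial_v^kF(z,-2v)\}=\gamma_k\,\nu(Z)^k\{\kappa(z)-\bar\kappa\},\qquad\gamma_k\ne0. \tag{18}$$

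For locations $t_1,\dots,t_k$ and values $x\in\mathbb R^k$, the integrand of $F(z,v)$ is
$$q(x,v)=\frac{\sum_{i,j}x_ix_jK(t_i,t_j)+2v\sum_jx_jK(t_j,z)+v^2\kappa(z)}{|x|^2+v^2}.$$
Put $\Lambda=\partial_v^kq(x,1)-\partial_v^kq(x,-2)$. This function is continuous, and is $O\{(1+|x|)^{-k-1}\}$ by (16). The same holds for each term of the numerator separately. By homogeneity, the difference in (18) equals $v^{-k}E\Lambda$, evaluated at $t_j=T_j$ and $x_j=\psi(T_j)/v$.

By the coarea formula, $v^{-1}$ times the law of $(T,\psi(T)/v)$ converges vaguely to $\nu(dt)\,dx$. By $H(0)$ and a dyadic sum, the region $|x|>u$ contributes $O(1/u)$ to $v^{-k}E|\Lambda|$, uniformly in $v$. The limit in (18) is therefore $\int\Lambda\,d\nu^{\otimes k}dx$.

Terms odd in some $x_j$ integrate to zero. Averaging the remaining terms of $q$ over the locations gives
$$\bar\kappa+\{\kappa(z)-\bar\kappa\}\frac{v^2}{|x|^2+v^2}.$$
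This proves the formula in (18). Rescaling the ball $|x|\le1/v$ shows that $\gamma_k$ is the area of the unit sphere in $\mathbb R^k$ times
$$\lim_{v\downarrow0}\{h_k^{(k)}(v)-h_k^{(k)}(-2v)\},\qquad h_k(v)=\int_0^1\frac{v^2r^{k-1}}{r^2+v^2}\,dr.$$

Direct integration gives
$$h_1=\frac\pi2|v|-v\arctan v,\qquad h_2=\frac{v^2}2\log(1+v^2)-v^2\log|v|,\qquad h_k=\frac{v^2}{k-2}-v^2h_{k-2}.$$
Up to a function analytic at zero, $h_k$ is thus $\pm\frac\pi2v^{k-1}|v|$ for odd $k$ and $\pm v^k\log|v|$ for even $k$. The last limit is $\pm\pi k!$ or $\pm k!\log2$, respectively. Hence $\gamma_k\ne0$.

Suppose now that $\psi$ is $C^{k-1}$ near an interior point $z\in Z$. Parametrize the normal line at $z$ by a $C^{k-1}$ map $t(s)$ with $\psi(t(s))=s$. For $s\ne0$, differentiate the identity $\partial_vF(t(s),s)=0$ a total of $k-1$ times. One term is $\partial_v^kF(t(s),s)$. Every other term has at most $k-1$ derivatives in $v$, and so extends continuously to $s=0$. Thus $\partial_v^kF(t(s),s)$ has a finite two-sided limit.

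By (16) and $H(0)$,
$$|\partial_v^kF(t(s),s)-\partial_v^kF(z,s)|\le C|s|\,E(D+s^2)^{-k/2}=O\{|s|\log(1/|s|)\}.$$
The left side of (18) is therefore zero, and $\kappa(z)=\bar\kappa$. But (15), applied in the two rectangles of Step 2, gives interior zeros with different variances. Hence $\psi\notin C^{k-1}=C^{m-2}$. ∎

## References

Balagué, D., Carrillo, J. A., Laurent, T., and Raoul, G. (2013), "Dimensionality of Local Minimizers of the Interaction Energy," *Archive for Rational Mechanics and Analysis*, 209, 1055–1088.

Fernández-Val, I., and Weidner, M. (2018), "Fixed Effects Estimation of Large-T Panel Data Models," *Annual Review of Economics*, 10, 109–138.

Fuchs, A., Joffe, A., and Teugels, J. L. (2001), "Expectation of the Ratio of the Sum of Squares to the Square of the Sum: Exact and Asymptotic Results," *Teoriya Veroyatnostei i ee Primeneniya*, 46, 297–310.

Gillis, N., and Glineur, F. (2011), "Low-Rank Matrix Approximation with Weights or Missing Data Is NP-Hard," *SIAM Journal on Matrix Analysis and Applications*, 32, 1149–1165.

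Hall, P., Müller, H. G., and Wang, J. L. (2006), "Properties of Principal Component Methods for Functional and Longitudinal Data Analysis," *The Annals of Statistics*, 34, 1493–1517.

Huang, J. Z., Shen, H., and Buja, A. (2008), "Functional Principal Components Analysis via Penalized Rank One Approximation," *Electronic Journal of Statistics*, 2, 678–695.

Ilin, A., and Raiko, T. (2010), "Practical Approaches to Principal Component Analysis in the Presence of Missing Values," *Journal of Machine Learning Research*, 11, 1957–2000.

James, G. M., Hastie, T. J., and Sugar, C. A. (2000), "Principal Component Models for Sparse Functional Data," *Biometrika*, 87, 587–602.

Mbaka, U., Cao, J., and Carey, M. (2026), "Estimation of Functional Principal Components from Sparse Functional Data," arXiv:2603.18833.

Neyman, J., and Scott, E. L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

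Nie, Y., Yang, Y., Wang, L., and Cao, J. (2022), "Recovering the Underlying Trajectory from Sparse and Irregular Longitudinal Data," *Canadian Journal of Statistics*, doi:10.1002/cjs.11677.

Paul, D., and Peng, J. (2009), "Consistency of Restricted Maximum Likelihood Estimators of Principal Components," *The Annals of Statistics*, 37, 1229–1271.

Shi, H., Yang, Y., Wang, L., Ma, D., Beg, M. F., Pei, J., and Cao, J. (2022), "Two-Dimensional Functional Principal Component Analysis for Image Feature Extraction," *Journal of Computational and Graphical Statistics*, 31, 1127–1140.

Terray, P. (2025), "Variable Projection Framework for the Reduced-Rank Matrix Approximation Problem by Weighted Least-Squares," arXiv:2505.03347.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Warren, H. E. (1968), "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society*, 133, 167–178.

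Yan, S., and Yao, F. (2026), "Functional Principal Component Analysis: Minimax Optimality from Sparse to Dense Designs and Beyond," arXiv:2611.24228.

Yao, F., Müller, H. G., and Wang, J. L. (2005), "Functional Data Analysis for Sparse Longitudinal Data," *Journal of the American Statistical Association*, 100, 577–590.

Young, L. C. (1969), *Lectures on the Calculus of Variations and Optimal Control Theory*, Philadelphia: Saunders.
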